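\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{On the independence of level and phase in a finite\\
quasi birth-death process with catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the multi-type Ehrenfest process with catastrophes, a finite quasi birth-death
process whose phase is switched by an irreducible stochastic matrix whenever the level leaves
zero. Di Nunno, Martinucci and Spina used generating functions to show that, for equal birth and
death parameters, level and phase are independent at equilibrium, the phase following the
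invariant law of that matrix. We give a proof of a few lines, based on the fact that redrawing
the phase from this law commutes with the generator. It holds for all positive birth and death
parameters and every nonnegative catastrophe rate.
\end{abstract}

\section{Introduction}

A quasi birth-death (QBD) process describes a system by two coordinates: a level, such as the
length of a queue, and a phase, such as the type of customers being served. Its equilibrium
distribution usually requires matrix computations. For this reason it is useful to recognize the
models in which that distribution is the product of its two marginals.

Several works address this question. In \cite{LT} it is shown that the boundary transitions of a
$GI/M/1$-type chain can be chosen so as to make level and phase independent at equilibrium.
Conditions for a product form for chains in a random environment are given in \cite{Economou}.
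The study in \cite{KD} concerns queues, without catastrophes, whose departures move the
environment through a stochastic matrix. There the product form is checked by inserting an
explicit candidate into the global balance equations.

The multi-type Ehrenfest model was introduced in \cite{DMS22}. Its level has birth rate
$\lambda(N-k)$ and death rate $\mu(N+k)$, and its phase is switched at the origin by a stochastic
matrix ${\bf C}$. In \cite{DMS25}, Di Nunno, Martinucci and Spina take ${\bf C}$ irreducible and
add catastrophes at rate $\xi>0$. Their Theorem 4.8 states that, when $\lambda=\mu$, the limiting
law is the product of the limiting law of the level and the invariant law $\vec\pi$ of ${\bf C}$.
Their proof starts from a balance relation at level zero and derives a differential equation for
the generating function of each phase. The product is then obtained by solving this equation and
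expanding the solution in series.

In the present paper we prove that theorem, for all $\lambda,\mu>0$ and $\xi\geq0$, by a shorter
route. Redrawing the phase from $\vec\pi$ has the same effect whether it is done at time $0$ or at
time $t$. When it is done at time $t$, it produces a product law. When it is done at time $0$, it
is forgotten in the long run. Hence the limiting law is a product. No equation has to be solved,
the distribution of the level need not be known, and the only result quoted is the convergence
theorem for finite Markov chains.

The device itself is classical. Commutation relations of this kind belong to the theory of
lumpability (see \cite[Chapter 6]{KS}, and \cite{TK} for continuous time), and are a case of the
intertwining of Rogers and Pitman \cite{RP}. Our contribution is its application to this model,
which shortens the proof and removes the assumption $\lambda=\mu$.

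\section{The model}

Let us fix integers $N,d\geq1$ and parameters $\lambda,\mu>0$, $\xi\geq0$, and set
$D=\{1,\ldots,d\}$. Let ${\bf C}=(c_{l,j})_{l,j\in D}$ be an irreducible stochastic matrix,
possibly periodic, and let the row vector $\vec\pi=(\pi_1,\ldots,\pi_d)$ be its invariant law.
These assumptions are in force throughout the paper.

Following \cite{DMS25}, we denote by ${\bf X}_t=({\cal N}(t),J(t))$ the continuous-time Markov
chain on $\{0,\ldots,N\}\times D$ with the following transitions, for $l,j\in D$:
\begin{description}
\item[\rm\em (i)] from $(0,l)$ to $(1,j)$, at rate $\lambda N c_{l,j}$;
\item[\rm\em (ii)] from $(k,j)$ to $(k+1,j)$, at rate $\lambda(N-k)$, for $1\leq k\leq N-1$;
\item[\rm\em (iii)] from $(k,j)$ to $(k-1,j)$, at rate $\mu(N+k)$, for $1\leq k\leq N$;
\item[\rm\em (iv)] from $(k,j)$ to $(0,j)$, at rate $\xi$, for $1\leq k\leq N$.
\end{description}
For $k=1$ the rates in {\em (iii)} and {\em (iv)} are added. Let us split the generator $Q$ into
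$d\times d$ blocks $Q_{k,r}$ indexed by the levels. Only rule {\em (i)} can change the phase, and
the total rate out of a state depends only on its level. Thus
\begin{equation}\label{blocks}
Q_{0,1}=\lambda N\,{\bf C},\qquad
\text{and every other block is a scalar multiple of the identity } {\bf I}.
\end{equation}

The chain is irreducible. Indeed, every state $(k,l)$ leads to $(0,l)$ by deaths. If $c_{l,j}>0$,
then $(0,l)$ leads to $(1,j)$, and from there, by births or by one death, to every state of phase
$j$. Since ${\bf C}$ is irreducible, any phase can be reached from any phase by one or more such
steps.

For $t\geq0$ and $l\in D$, let us set
\[
p_l(r,j,t):={\mathbb P}\{{\bf X}_t=(r,j)\mid {\bf X}_0=(0,l)\},\qquad
p_l(r,t):=\sum_{j\in D}p_l(r,j,t),
\]
so that $p_l(r,j,t)$ is the entry of $e^{tQ}$ in row $(0,l)$ and column $(r,j)$.

\section{Transient regime}

The following proposition compares redrawing the phase at time $0$ with redrawing it at time $t$.

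\begin{proposition}\label{prop:transient}
For all $t\geq0$, $r=0,\ldots,N$ and $j,l_0\in D$, we have
\begin{equation}\label{transient}
\sum_{l\in D}\pi_l\,p_l(r,j,t)=p_{l_0}(r,t)\,\pi_j .
\end{equation}
\end{proposition}

\begin{proof}
Let ${\bf B}$ be the $d\times d$ matrix with all rows equal to $\vec\pi$. Then
${\bf B}{\bf C}={\bf B}$, because $\vec\pi$ is invariant, and ${\bf C}{\bf B}={\bf B}$, because
${\bf C}$ is stochastic. By (\ref{blocks}), ${\bf B}$ commutes with every block of $Q$. Hence the
block diagonal matrix $\Pi:={\rm diag}({\bf B},\ldots,{\bf B})$ commutes with $Q$, so that
\[
\Pi\,e^{tQ}=e^{tQ}\,\Pi .
\]
The entry in row $(0,l_0)$ and column $(r,j)$ of this identity is Eq.\ (\ref{transient}).
\end{proof}

In other words, if the system starts empty with its phase drawn from $\vec\pi$, then level and
phase are independent at each fixed time.

\section{Asymptotic regime}

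We recall the convergence theorem for Markov chains \cite[Sections 3.5 and 3.6]{Norris}: an
irreducible continuous-time chain on a finite set has a unique stationary law, and its law at time
$t$ converges to it from every initial state. Hence the limits
\begin{equation}\label{limits}
\rho(r,j):=\lim_{t\to+\infty}p_l(r,j,t),\qquad
\rho(r):=\lim_{t\to+\infty}p_l(r,t)=\sum_{j\in D}\rho(r,j)
\end{equation}
exist and do not depend on $l$. We can now state the main result, whose case $\lambda=\mu$,
$\xi>0$ is Theorem 4.8 of \cite{DMS25}.

\begin{theorem}\label{thm:main}
Let $\lambda,\mu>0$, $\xi\geq0$, and let ${\bf C}$ be an irreducible stochastic matrix with
invariant law $\vec\pi$. Then, for $r=0,\ldots,N$ and $j\in D$,
\[
\rho(r,j)=\rho(r)\,\pi_j .
\]
\end{theorem}

\begin{proof}
Let $t\to+\infty$ in Eq.\ (\ref{transient}). By (\ref{limits}), the left-hand side tends to
$\sum_{l\in D}\pi_l\,\rho(r,j)=\rho(r,j)$, and the right-hand side tends to $\rho(r)\,\pi_j$.
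\end{proof}

The proof of the theorem is complete. The rest of this section contains complements, which were
not used above.

\begin{remark}
The values of the rates were needed only to check irreducibility. The same proof gives the product
form for every irreducible chain on $\{0,\ldots,N\}\times D$ whose generator blocks are linear
combinations of ${\bf I}$ and ${\bf C}$. For instance, rules {\em (i)}--{\em (iv)} may be given
arbitrary positive birth and death rates and arbitrary nonnegative catastrophe rates, provided
that these depend on the level only.
\end{remark}

\begin{remark}
The factor $\rho(r)$ is expressed in \cite{DMS25} through hypergeometric functions. It can also be
computed from the usual cut equations. At equilibrium, the probability flow out of the levels
$\{0,\ldots,k\}$ equals the flow into them, that is,
\begin{equation}\label{cut}
\lambda(N-k)\,\rho(k)=\mu(N+k+1)\,\rho(k+1)+\xi\sum_{i=k+1}^{N}\rho(i),
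\qquad k=0,\ldots,N-1 .
\end{equation}
These equations give $\rho(N-1),\ldots,\rho(0)$ in turn as positive multiples of $\rho(N)$, which
is then fixed by normalization.
\end{remark}

\begin{example}
Let $N=d=2$, $\lambda=\xi=2$ and $\mu=1$, and let ${\bf C}$ have rows $(0,1)$ and
$(\frac12,\frac12)$, so that $\vec\pi=(\frac13,\frac23)$. Eq.\ (\ref{cut}) gives
$2\rho(1)=6\rho(2)$ and $4\rho(0)=5\rho(1)+2\rho(2)$, whence
$(\rho(0),\rho(1),\rho(2))=\frac1{33}(17,12,4)$. By Theorem \ref{thm:main},
\[
\big(\rho(r,1)\big)_{r=0,1,2}=\tfrac1{99}(17,12,4),\qquad
\big(\rho(r,2)\big)_{r=0,1,2}=\tfrac1{99}(34,24,8).
\]
\end{example}

\section{Conclusions}

We have derived the equilibrium independence of level and phase in the multi-type Ehrenfest process
with catastrophes from the single relation $\Pi Q=Q\Pi$. For an irreducible switching matrix, the
result holds for all $\lambda,\mu>0$ and $\xi\geq0$. In particular, it applies to the chains used
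for the diffusion approximation in \cite[Section 5]{DMS25}, which have $\lambda>\mu$. The diffusion
limit itself is not treated here.

\end{document}
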